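# Sharp Oracle Bounds for Gaussian Process Approximation Using a Bernstein Polynomial Sieve

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well a Gaussian process on $[0,1]$ can be approximated by a Bernstein polynomial with $m$ jointly normal coefficients. The benchmark is an oracle that fits the best polynomial of the same degree to each sample path. For $1\le p\le\infty$ we assume only that the paths lie in $L_p$, or are continuous when $p=\infty$, and show the following: (i) the sieve attains the oracle's expected $L_p$ error up to the factor $C\sqrt{\min(p,\log m)}$, with $C$ absolute; (ii) in the worst case over processes this factor has the exact order, uniformly in $m$ and $p$, even if the normal coefficients may be coupled with the process in any way; and (iii) for $p>1$ the upper bound holds for every design distribution on a cube, with an extra factor $\sqrt{p/(p-1)}$ and a constant depending on the dimension. In particular, the eigenfunction conditions in the convergence theorems of Wang and Ghosh can be dropped.

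**Key Words:** Bernstein polynomial sieve, best approximation, coupling, Gaussian process, oracle inequality.

## 1 Introduction

Growth curves, viral loads and other responses followed over time are often regarded as paths of a Gaussian process $X$ with mean $\mu$ and covariance $K$. To fit such a model with mixed effects software, one replaces $X$ by a finite expansion with normal coefficients. Wang and Ghosh (Technical Report 2651) proposed the expansion $X_m=B_m^T\beta_m$, where $B_m$ is the Bernstein basis of degree $m-1$ and $\beta_m\sim N(\mu_m,D_m)$. They assumed that $\mu$ and $K$ are continuous and that the eigenfunctions $e_i$ of $K$ are continuously differentiable. For $1\le p<\infty$ they proved that $E\|X-X_m\|_p\to0$ can be achieved when the eigenvalues $\lambda_i$ satisfy

$$\sum_i\sqrt{\lambda_i}\,\big\{\|e_i\|_p+\|\sqrt{t(1-t)}\,e_i'\|_p\big\}<\infty. \tag{1}$$

For $p=2$ they required only $\sum_i\lambda_i\|\sqrt{t(1-t)}\,e_i'\|_2^2<\infty$. Both conditions exclude Brownian motion. The theorems also leave open how much accuracy is lost by insisting on normal coefficients.

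For particular processes much more is known. Sun and Wang (1995) studied average errors of best approximation on Wiener space. Foster et al. (2020) found an optimal polynomial expansion of Brownian motion in a weighted $L_2$ norm. Average widths, in which the subspace is optimized too, are treated by Ritter (2000), Wang (2016) and Ling and Wang (2026). The rates in this literature rest on a specified covariance or on assumptions about its smoothness or spectrum.

For an arbitrary process, one can apply a classical linear operator to the paths; see DeVore and Lorentz (1993). De la Vallée Poussin means reproduce the best error up to a constant, but they double the degree. At the same degree, suitable Jacobi partial sums lose only a constant when $1<p<\infty$ is fixed (Muckenhoupt 1969). However, that constant diverges at both ends of the range, and at $p=1$ and $p=\infty$ partial sums lose a factor $\log m$. The duality argument behind $K$-convexity (Maurey and Pisier 1976) gives the factor $\sqrt{\max\{p,p/(p-1)\}}$, which also diverges at both ends.

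The case $p=1$ is related to the lifting of random series from quotients of $L_1$. Bourgain (1984) obtained such a lifting for $L_1/H^1$. Cotype 2, a closely related property, was recently established for other quotients by Dilworth et al. (2026) and Gao et al. (2026).

Here we show that the worst-case cost of normal coefficients has exact order $\sqrt{\min(p,\log m)}$. To our knowledge, three parts of this statement are new: the absence of any loss at and near $p=1$, the reduction of $\log m$ to $\sqrt{\log m}$ in the uniform norm, and the matching lower bound over all couplings. The first part adapts Bourgain's method, in the form with analytic cut-off functions due to Kislyakov (1991).

Section 2 defines the benchmark and constructs the approximation. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendices.

## 2 Gaussian Process Approximation with a Bernstein Sieve

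Let $\mathbb L_p$ denote $L_p[0,1]$ for $p<\infty$ and $C[0,1]$ for $p=\infty$. By a *Gaussian process in* $\mathbb L_p$ we mean a measurable Gaussian process whose paths belong to $\mathbb L_p$ almost surely. It is a Gaussian random element of that space. For $p<\infty$ the path condition is equivalent to

$$\int_0^1\{|\mu(t)|^p+K(t,t)^{p/2}\}\,dt<\infty \tag{2}$$

(Rajput 1972). Every such process has an expansion

$$X=\mu+\sum_iZ_if_i=\mu+Z\cdot f, \tag{3}$$

with $f_i\in\mathbb L_p$ and independent standard normal $Z_i$. The series converges in $\mathbb L_p$, almost surely and in all moments (Ledoux and Talagrand 1991, Chapter 3).

We write $|\cdot|$ for the Euclidean or $\ell_2$ norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1 The Sieve and the Oracle

Let $B_m=(b_{1,m},\dots,b_{m,m})^T$, where $b_{k,m}(t)=\binom{m-1}{k-1}t^{k-1}(1-t)^{m-k}$. These functions span the space $\mathcal P_m$ of polynomials of degree less than $m$. Put $\delta_{m,p}(x)=\min_{Q\in\mathcal P_m}\|x-Q\|_p$. The oracle error and the sieve error are

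$$a_{m,p}(X)=E\,\delta_{m,p}(X),\qquad s_{m,p}(X)=\inf_\beta E\|X-B_m^T\beta\|_p .$$

The infimum is over all normal vectors $\beta$, possibly singular, defined on any extension of the probability space of $X$. The pair $(X,\beta)$ need not be jointly Gaussian. No random polynomial of degree less than $m$ has expected error below $a_{m,p}(X)$, so $a_{m,p}\le s_{m,p}$.

### 2.2 An Approximation Adapted to the Covariance

Given an exponent $1\le r<\infty$ and a finite measure $\tau$, consider the convex problem

$$\rho_{m,r}(\tau)=\min_A\big\|\,|f-A^TB_m|\,\big\|_{L_r(\tau)}, \tag{4}$$

where $A$ ranges over $m\times\infty$ matrices with square summable entries. The minimum is attained, because the functions $A^TB_m$ form a subspace of $L_r(\tau;\ell_2)$ isomorphic to a Hilbert space. The function inside the norm is the pointwise standard deviation of $X-B_m^TAZ$, and the minimum depends on the process only through $K$.

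Take a minimizer $A$, let $B_m^T\mu_m$ be a best $\mathbb L_p$ approximation of $\mu$, and set

$$\beta_m=\mu_m+AZ,\qquad D_m=AA^T,\qquad X_m=B_m^T\beta_m. \tag{5}$$

Let $k=\lceil\log m\rceil+1$. For $p\le k$ we use $r=p$ and Lebesgue measure. For $p>k$ we use $r=k$ and the measure $\tau$ of Lemma 2 in Appendix A, which does not depend on $X$.

## 3 Convergence Properties

**Theorem 1.** *Let $1\le p\le\infty$ and $m\ge2$, and let $X$ be a Gaussian process in $\mathbb L_p$. The process $X_m=B_m^T\beta_m$ in (5) has $\beta_m\sim N(\mu_m,D_m)$, is jointly Gaussian with $X$, and satisfies*

$$\{E\|X-X_m\|_p^2\}^{1/2}\le C\sqrt{\min(p,\log m)}\;a_{m,p}(X). \tag{6}$$

The order of the factor cannot be reduced, even by giving up joint normality.

**Theorem 2.** *(i) For every $1\le p\le\infty$ and $m\ge2$ there is a centered Gaussian process $X$ with polynomial paths such that*

$$s_{m,p}(X)\ge c\sqrt{\min(p,\log m)}\;a_{m,p}(X)>0 .$$

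*(ii) There is a single centered Gaussian process $X$ with infinitely differentiable paths such that $s_{m,\infty}(X)\ge c\sqrt{\log m}\;a_{m,\infty}(X)>0$ for infinitely many $m$.*

Together the theorems give

$$\sup_{X:\ a_{m,p}(X)>0}\ \frac{s_{m,p}(X)}{a_{m,p}(X)}\ \asymp\ \sqrt{\min(p,\log m)},\qquad m\ge2,\quad 1\le p\le\infty,$$

with absolute implied constants. For finite $p$, the order of both errors can be computed from $\mu$ and $K$.

**Corollary 1.** *Let $1\le p<\infty$ and $m\ge2$, let $X$ be a Gaussian process in $\mathbb L_p$, and let $\rho_{m,p}$ be (4) for Lebesgue measure. Then*

$$c\{\delta_{m,p}(\mu)+\rho_{m,p}\}\le a_{m,p}(X)\le s_{m,p}(X)\le\delta_{m,p}(\mu)+\sqrt p\,\rho_{m,p}.$$

**Remark:** (1) Polynomials are dense in $\mathbb L_p$ and $\delta_{m,p}(X)\le\|X\|_p$, so $a_{m,p}(X)\to0$ by dominated convergence. For $p<\infty$, Theorem 1 therefore gives $E\|X-X_m\|_p^2\to0$ under (2) alone. Condition (2) is also necessary, since otherwise the error is infinite. Continuous $\mu$ and $K$ satisfy (2), so both theorems of Wang and Ghosh follow without any assumption on eigenfunctions.

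(2) Adapting to the process is essential. Suppose a fixed linear map $\Pi:C[0,1]\to\mathcal P_m$ satisfies $E\|X-\Pi X\|_\infty\le\Lambda\,a_{m,\infty}(X)$ for all $X=Z_1x$ with $x\in C[0,1]$. Then $\Pi$ is a projection of norm at most $1+\Lambda$. By the Kharshiladze–Lozinski theorem every such projection has norm at least $c\log m$ (DeVore and Lorentz 1993).

(3) Shape constraints on the mean are easily included. Let $\mathcal C\subset\mathbb R^m$ be closed and nonempty, for example the cone of nondecreasing vectors. Choose $\mu_m\in\mathcal C$ in (5) to minimize $\|\mu-B_m^T\mu_m\|_p$. This adds at most $\|\mu-B_m^T\mu_m\|_p$ to the right side of (6). By Jensen's inequality, every random polynomial with mean coefficient vector in $\mathcal C$ has expected error at least as large as the added term.

When observation times are irregular, it is natural to measure error under their distribution. For $p>1$ no regularity of that distribution is needed.

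**Theorem 3.** *Let $\nu$ be a Borel probability measure on $[0,1]^d$, let $1<p\le\infty$, and let $m\ge2$. Take $\mathbb L_p=L_p(\nu)$ for $p<\infty$ and $\mathbb L_\infty=C(\operatorname{supp}\nu)$, and let $B_m$ consist of the $m^d$ tensor products of Bernstein basis polynomials. For every Gaussian random element $X$ of $\mathbb L_p$ there is a normal vector $\beta_m$, jointly Gaussian with $X$, for which (6) holds with $C$ replaced by $C_d(1-1/p)^{-1/2}$. The constant $C_d$ depends only on $d$.*

## 4 Discussion

For every fixed finite $p$, including $p=1$, a sieve on $[0,1]$ with normal random effects is within a constant of the best random polynomial of the same degree. In the uniform norm, normality can cost a factor $\sqrt{\log m}$ and never costs more in order. Smoothness of the paths does not rule out this cost.

These are approximation results for given $\mu$ and $K$, and they do not address estimation error. The construction controls neither the size nor the signs of the entries of $D_m$. The endpoint $p=1$ is proved here only for Lebesgue measure on an interval.

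## References

Bloom, T., Bos, L., Calvi, J.-P., and Levenberg, N. (2012). Polynomial interpolation and approximation in $\mathbb C^d$. *Annales Polonici Mathematici*, 106:53–81.

Bourgain, J. (1984). New Banach space properties of the disc algebra and $H^\infty$. *Acta Mathematica*, 152:1–48.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Dilworth, S., Kutzarova, D., Ostrovskii, M., and Speckhofer, T. (2026). Quotients of $L_1$ by subsequences of the Haar system have cotype 2. arXiv:2609.31542.

Foster, J., Lyons, T., and Oberhauser, H. (2020). An optimal polynomial approximation of Brownian motion. *SIAM Journal on Numerical Analysis*, 58:1393–1421.

Gao, Y., Huang, J., Xu, R., and Zhu, Y. (2026). Cotype 2 for Hardy quotients of noncommutative $L^1$-spaces. arXiv:2612.01294.

Kislyakov, S. V. (1991). Absolutely summing operators on the disc algebra. *Algebra i Analiz*, 3(4):1–77.

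Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Ling, Y. and Wang, H. (2026). Average and probabilistic linear widths of sequence spaces with a Gaussian measure. arXiv:2611.14216.

Maurey, B. and Pisier, G. (1976). Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Mathematica*, 58:45–90.

Muckenhoupt, B. (1969). Mean convergence of Jacobi series. *Proceedings of the American Mathematical Society*, 23:306–310.

Muckenhoupt, B. (1972). Weighted norm inequalities for the Hardy maximal function. *Transactions of the American Mathematical Society*, 165:207–226.

Paley, R. E. A. C. (1933). On the lacunary coefficients of power series. *Annals of Mathematics*, 34:615–616.

Rajput, B. S. (1972). Gaussian measures on $L_p$ spaces, $1\le p<\infty$. *Journal of Multivariate Analysis*, 2:382–403.

Ritter, K. (2000). *Average-Case Analysis of Numerical Problems*. Springer.

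Sun, Y. and Wang, C. (1995). Average error bounds of best approximation of continuous functions on the Wiener space. *Journal of Complexity*, 11:74–104.

Wang, H. (2016). Probabilistic and average linear widths of weighted Sobolev spaces on the ball equipped with a Gaussian measure. arXiv:1603.04578.

Wang, L. and Ghosh, S. K. Nonparametric models for longitudinal data using Bernstein polynomial sieve. Technical Report 2651, Department of Statistics, North Carolina State University.

# Appendices

## A Proof of Theorems 1 and 3

We use two standard facts. If $Z\cdot h$ is a Gaussian series in $L_r(\tau)$ with $1\le r<\infty$, then Jensen's inequality and Fubini's theorem give

$$E\|Z\cdot h\|_{L_r(\tau)}\le(E|Z_1|^r)^{1/r}\big\||h|\big\|_{L_r(\tau)}\le\sqrt r\,\big\||h|\big\|_{L_r(\tau)}. \tag{7}$$

If $G$ is a Gaussian random element and $N$ is a continuous seminorm, then

$$\{EN(G)^2\}^{1/2}\le C\,EN(G). \tag{8}$$

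For centered $G$ this is Corollary 3.2 of Ledoux and Talagrand (1991). The general case follows from $N(EG)\le EN(G)$.

We also need some notation on the circle. Put $t(\theta)=(1+\cos\theta)/2$ and $d\omega=\frac14|\sin\theta|\,d\theta$ on $[-\pi,\pi]$. The map $t(\cdot)$ carries $\omega$ to Lebesgue measure on $[0,1]$.

Let $W_j$ multiply the $l$th Fourier coefficient by $(1-|l-jm|/m)_+$. Thus $W_0$ is the Fejér mean, and $W_j$ is convolution with a modulated Fejér kernel. Hence $|W_jx|\le W_0|x|$, also for vector valued $x$. There is an absolute constant $C_0\ge1$ such that

$$\big\|W_0|x|\big\|_{L_q(\omega)}\le C_0\|x\|_{L_q(\omega)},\qquad 3\le q\le\infty. \tag{9}$$

Indeed, Fejér means are dominated by a constant times the Hardy–Littlewood maximal function. That operator is bounded on $L_3(\omega)$ because $|\sin\theta|$ is an $A_3$ weight (Muckenhoupt 1972). For $3<q<\infty$, use $(W_0|x|)^{q/3}\le W_0(|x|^{q/3})$. The case $q=\infty$ is immediate.

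**Lemma 1.** *Let $\tau$ be a finite Borel measure on $[0,1]^d$, let $1\le r<\infty$, and let $q$ be the conjugate exponent. Let $X=Z\cdot f$ be a centered Gaussian element of $L_r(\tau)$. Write $\rho=\rho_{m,r}(\tau)$, and let $\delta(X)$ be the distance from $X$ to the span $\mathcal P_m$ of $B_m$ in $L_r(\tau)$.*

*(a) If $r>1$, then $\rho\le C\sqrt q\,E\delta(X)$.*

*(b) If $\tau$ is Lebesgue measure on $[0,1]$ and $1\le r\le3/2$, then $\rho\le C\,E\delta(X)$.*

*Proof.* Truncate $f$ to its first $n$ coordinates. As $n\to\infty$, the truncations converge to $f$ in $L_r(\tau;\ell_2)$, and the partial sums converge to $X$ in mean. Both $\rho$ and $E\delta(X)$ pass to the limit, so we may assume that $f$ is $\mathbb R^n$ valued.

Subtracting the minimizer in (4) from $f$ changes neither $\rho$ nor $\delta(X)$. We may therefore also assume $\||f|\|_{L_r(\tau)}=\rho>0$. By the Hahn–Banach theorem there is $\phi\in L_q(\tau;\mathbb R^n)$ with

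$$\big\||\phi|\big\|_{L_q(\tau)}=1,\qquad\int\phi\cdot f\,d\tau=\rho,\qquad\int\phi\,Q\,d\tau=0\quad(Q\in\mathcal P_m).$$

(a) This is the usual $K$-convexity argument. Since $Z\cdot\phi$ annihilates $\mathcal P_m$,

$$\rho=E\int(Z\cdot\phi)X\,d\tau\le E\{\|Z\cdot\phi\|_{L_q(\tau)}\,\delta(X)\}\le C\sqrt q\,E\delta(X),$$

by the Cauchy–Schwarz inequality, (8) and (7).

(b) Now $3\le q\le\infty$. We replace $Z\cdot\phi$ by a random annihilator whose norm is bounded independently of $q$ and $Z$.

*Step 1: passage to the circle.* Put

$$\varphi(\theta)=\phi(t(\theta))\operatorname{sgn}(\sin\theta),\qquad F(\theta)=\tfrac14f(t(\theta))\sin\theta .$$

Then $\||\varphi|\|_{L_q(\omega)}=1$ and $\int\varphi\cdot F\,d\theta=\rho$. The function $\varphi$ is odd, and it is integrable because $L_3(\omega)\subset L_1(d\theta)$ by Hölder's inequality.

For $1\le l\le m$, the ratio $\sin l\theta/\sin\theta$ is a polynomial of degree $l-1$ in $t(\theta)$. Hence $\hat\varphi(l)=0$ for $|l|\le m$.

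Let $V=W_{-1}+W_0+W_1$, whose multiplier equals one for $|l|\le m$. Since $W_0\varphi=0$ and $\varphi$ is real,

$$V\varphi=2\operatorname{Re}W_1\varphi. \tag{10}$$

*Step 2: a majorant.* The function $u=W_0|\varphi|$ is continuous and strictly positive. By (9) and Hölder's inequality,

$$0<S:=\int u|F|\,d\theta\le C_0\rho .$$

Let $\mathcal H$ be the conjugate function operator, which is a contraction on $L_2(d\theta)$. Define

$$v_0=(u|F|+S/2\pi)^{1/2},\qquad v_{j+1}=|\mathcal Hv_j|,\qquad v=\sum_{j\ge0}2^{-j}v_j .$$

Then $v$ is bounded away from zero, and

$$v^2\ge u|F|,\qquad\int v^2d\theta\le8S,\qquad|\mathcal Hv|\le2v. \tag{11}$$

*Step 3: the analytic cut-off.* Let $\Phi=Z\cdot W_1\varphi$. This is a trigonometric polynomial whose frequencies all exceed $m$. At each point $E|\Phi|^2\le u^2$, and so $E|\Phi|^4\le3u^4$.

Set $L=28C_0$ and $\mathcal Ax=x+\mathrm i\mathcal Hx$. Following Kislyakov, define

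$$\alpha=\max\Big(1,\frac{|\Phi|}{Lu}\Big),\qquad\psi=\frac{\mathcal Av}{\mathcal A(\alpha v)} .$$

The map $Z\mapsto\alpha v$ is continuous into $L_2(d\theta)$, so $\psi$ has a jointly measurable version. The denominator belongs to the Hardy space $H^2$ and has real part bounded below by a positive constant. Its reciprocal is therefore in $H^\infty$, and $\psi\in H^2$. Thus all frequencies of $\psi\Phi$ exceed $m$.

From $|\mathcal A(\alpha v)|\ge\alpha v$, $|\mathcal Av|\le3v$ and $|\Phi|\le L\alpha u$, we obtain

$$|\psi\Phi|\le3Lu,\qquad|(1-\psi)\Phi|\,\frac vu\le L\,\big|\mathcal A\{(\alpha-1)v\}\big| .$$

Also $\alpha-1\le|\Phi|^2/(Lu)^2$, so $E(\alpha-1)^2\le3L^{-4}$. By (11),

$$E\int|(1-\psi)\Phi|^2\frac{v^2}{u^2}\,d\theta\le2L^2\int E(\alpha-1)^2\,v^2\,d\theta\le\frac{48S}{L^2},$$

$$E\int(Z\cdot F)^2\frac{u^2}{v^2}\,d\theta=\int|F|^2\frac{u^2}{v^2}\,d\theta\le S .$$

The Cauchy–Schwarz inequality now yields

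$$E\int|(1-\psi)\Phi|\,|Z\cdot F|\,d\theta\le\frac{7S}{L}\le\frac\rho4. \tag{12}$$

*Step 4: the annihilator.* Let $\Xi=\sqrt{\pi/2}\,|\varphi|\operatorname{sgn}(Z\cdot\varphi)$, so that $E(Z\,\Xi)=\varphi$. Put

$$\Psi=\Xi-V\Xi+2\operatorname{Re}(\psi\Phi).$$

Then $\hat\Psi(l)=0$ for $|l|\le m$, and $|\Psi|\le2|\varphi|+6u+6Lu$. By (9), $\|\Psi\|_{L_q(\omega)}\le C_1:=2+6(1+L)C_0$ for every value of $Z$.

If $Q\in\mathcal P_m$, then $Q(t(\theta))\sin\theta$ is a trigonometric polynomial of degree at most $m$. Therefore

$$\int\Psi\,(Z\cdot F)\,d\theta=\frac14\int\Psi(\theta)\,(X-Q)(t(\theta))\sin\theta\,d\theta\le C_1\|X-Q\|_r .$$

Minimizing over $Q$ bounds the left side by $C_1\delta(X)$. On the other hand, (10) and (12) give

$$\begin{aligned}E\int\Psi\,(Z\cdot F)\,d\theta&=\int(\varphi-V\varphi+2\operatorname{Re}W_1\varphi)\cdot F\,d\theta-2\operatorname{Re}E\int(1-\psi)\Phi\,(Z\cdot F)\,d\theta\\&\ge\rho-\rho/2 .\end{aligned}$$

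Fubini's theorem applies here because $(|\varphi|+u)|F|$ is integrable. Hence $\rho\le2C_1E\delta(X)$. □

The next lemma handles large $p$. The device of raising a polynomial to a power of order $\log m$ is also used to construct norming sets from Fekete points (Bloom et al. 2012).

**Lemma 2.** *In the setting of Theorem 3, let $k$ be a positive integer with $k<p\le\infty$. There is a finite measure $\tau$ such that*

$$\|x\|_{L_k(\tau)}\le\|x\|_p\quad(x\in\mathbb L_p),\qquad\|Q\|_p\le(km)^{d/k}\|Q\|_{L_k(\tau)}\quad(Q\in\mathcal P_m).$$

*Proof.* The image of $\mathcal P_{km}$ in $\mathbb L_{p/k}$ has dimension $N\le(km)^d$. By Auerbach's lemma it has a basis of unit vectors whose coordinate functionals have norm one.

Extend these functionals to $\mathbb L_{p/k}$ without changing their norms, and represent them by signed measures $\ell_1,\dots,\ell_N$. For $p<\infty$, each has a density of norm one in the dual of $L_{p/k}(\nu)$. For $p=\infty$, each has total variation one.

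Put $\tau=N^{-1}\sum_j|\ell_j|$. Then $\int|x|^kd\tau\le\||x|^k\|_{p/k}=\|x\|_p^k$. If $Q\in\mathcal P_m$, then $Q^k\in\mathcal P_{km}$, and so

$$\|Q\|_p^k=\|Q^k\|_{p/k}\le\sum_j\Big|\int Q^k\,d\ell_j\Big|\le N\int|Q|^k\,d\tau.\qquad\square$$

*Proof of Theorems 1 and 3.* For Theorem 1, take $d=1$ and let $\nu$ be Lebesgue measure. Since $\delta_{m,p}$ is a seminorm, Jensen's inequality gives

$$\delta_{m,p}(\mu)\le a_{m,p}(X),\qquad a_{m,p}(X-\mu)\le2a_{m,p}(X). \tag{13}$$

It therefore suffices to treat $\mu=0$. By (8), it suffices to bound the first moment of the error. Note that $k=\lceil\log m\rceil+1$ satisfies $2\le k\le4\log m$.

Suppose $p\le k$, and use (5) with $r=p$ and $\tau=\nu$. By (7),

$$E\|X-X_m\|_p\le\sqrt p\,\rho_{m,p}(\nu). \tag{14}$$

Lemma 1(a) gives the bound of Theorem 3. For Theorem 1, use Lemma 1(a) when $p\ge3/2$, so that $q\le3$, and Lemma 1(b) otherwise.

Suppose $p>k$, and use (5) with $r=k$ and the measure $\tau$ of Lemma 2. The natural map $\mathbb L_p\to L_k(\tau)$ is a contraction. Hence (7) and Lemma 1(a), with $q\le2$, give

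$$E\|X-X_m\|_{L_k(\tau)}\le C\sqrt k\,a_{m,p}(X).$$

Put $\Lambda=(km)^{d/k}\le(2e)^d$. For every $Q\in\mathcal P_m$, Lemma 2 gives

$$\begin{aligned}\|X-X_m\|_p&\le\|X-Q\|_p+\Lambda\|Q-X_m\|_{L_k(\tau)}\\&\le(1+\Lambda)\|X-Q\|_p+\Lambda\|X-X_m\|_{L_k(\tau)} .\end{aligned}$$

Minimizing over $Q$ and taking expectations, we obtain $E\|X-X_m\|_p\le C_d\sqrt k\,a_{m,p}(X)$. Both theorems follow, since $\min(p,k)\le4\min(p,\log m)$. □

*Proof of Corollary 1.* The first inequality follows from (13) and Lemma 1. For the last, use (5) with $r=p$ and Lebesgue measure. The centered part of the error obeys (14), which is valid for every finite $p$, and the mean contributes $\delta_{m,p}(\mu)$. □

## B Proof of Theorem 2

Let $T_l$ be the polynomial of degree $l$ with $T_l(t(\theta))=\cos l\theta$. Let $n=m-1$ and $n_0=\lfloor n/4\rfloor$. For an integer $J\ge1$ with $3^{J+1}\le n$, define

$$X^{n,J}=\sum_{j=1}^JZ_j\big(T_{n+3^j}+300J\,T_{n_0+j}\big).$$

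Here $n_0+J\le n/2$. The large terms of low degree cost the oracle nothing. Their role is to force any accurate Gaussian approximation to be nearly jointly Gaussian with $Z=(Z_1,\dots,Z_J)$.

**Lemma 3.** *(a) $a_{m,\infty}(X^{n,J})\le C\sqrt J$.*

*(b) Let $\max(6,J)\le p\le\infty$. Let $Y$ be a Gaussian element of $\mathcal P_m$, and let $U$ be any random polynomial of degree at most $n_0$. Whatever the joint law of $(Z,Y,U)$,*

$$E\|X^{n,J}+U-Y\|_p\ge J/128 .$$

*Proof.* (a) Paley's (1933) inequality states that $\{\sum_j|\hat G(3^j)|^2\}^{1/2}\le C\|G\|_{H^1}$ for all $G\in H^1$. By the Hahn–Banach theorem, for each $z\in\mathbb R^J$ there is a function $h$ with $\|h\|_\infty\le C|z|$ such that $\hat h(3^j)=z_j$ for $1\le j\le J$, and $\hat h(l)=0$ for every other $l\ge0$.

The multiplier of $W_0+W_1+W_2$ equals one on $[0,2m]$ and vanishes for $l\le-m$. Hence $(W_0+W_1+W_2)(e^{\mathrm in\theta}h)$ equals $\sum_jz_je^{\mathrm i(n+3^j)\theta}$ plus a trigonometric polynomial of degree at most $n$. Its modulus is at most $3\|h\|_\infty$.

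Taking the even part of its real part gives $\delta_{m,\infty}(\sum_jz_jT_{n+3^j})\le C|z|$. Since $T_{n_0+j}\in\mathcal P_m$ and $E|Z|\le\sqrt J$, part (a) follows.

(b) Regard functions of $t$ as functions of $\theta$. Write $\langle x\rangle=(2\pi)^{-1}\int x\,d\theta$, and let $\|\cdot\|_{r,\circ}$ be the corresponding $L_r$ norm. For $p<\infty$, Hölder's inequality gives

$$\langle|x|^{p/3}\rangle\le\langle|x|^p|\sin\theta|\rangle^{1/3}\langle|\sin\theta|^{-1/2}\rangle^{2/3}\le2^{2/3}\|x\|_p^{p/3}.$$

Consequently, for $6\le p\le\infty$,

$$\|x\|_{2,\circ}\le\|x\|_{p/3,\circ}\le2\|x\|_p. \tag{15}$$

Put $R=X^{n,J}+U-Y$. We may assume $E\|R\|_p\le J$.

*Step 1: a standard normal vector that is close to $Z$ and affine in $Y$.* Let $300J\eta_j$ be the coefficient of $T_{n_0+j}$ in $Y$. The vector $\eta$ is normal, say with mean $b$ and covariance $\Sigma$. The corresponding coefficient of $R$ is $300J(Z_j-\eta_j)$. By Bessel's inequality and (15),

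$$E|Z-\eta|\le\frac{2\sqrt2\,E\|R\|_p}{300J}\le\varepsilon:=\frac1{100}.$$

Thus $|b|\le\varepsilon$ and $E|Z-(\eta-b)|\le2\varepsilon$. If $w$ is a unit eigenvector of $\Sigma^{1/2}$ with eigenvalue $\sigma$, then

$$\sqrt{2/\pi}\,|\sigma-1|=\Big|E|w\cdot(\eta-b)|-E|w\cdot Z|\Big|\le2\varepsilon .$$

So $\|\Sigma^{1/2}-I\|\le3\varepsilon$, and $\Sigma$ is invertible. The vector $\zeta=\Sigma^{-1/2}(\eta-b)$ is standard normal and jointly Gaussian with $Y$. Since $\eta-b-\zeta=(\Sigma^{1/2}-I)\zeta$,

$$\sum_jE|Z_j-\zeta_j|\le\sqrt J\,E|Z-\zeta|\le\sqrt J\,(2\varepsilon+3\varepsilon\sqrt J)\le J/20. \tag{16}$$

*Step 2: a test function.* Define the averaged Riesz product

$$\Gamma(\theta)=\frac1{2\pi}\int_{-\pi}^{\pi}\cos(n\theta+\xi)\prod_{j=1}^J\big\{1+\operatorname{sgn}(\zeta_j)\cos(3^j\theta-\xi)\big\}\,d\xi .$$

For each $\xi$ the product lies between $0$ and $2^J$. It has mean one in $\theta$, because no nonempty signed sum of distinct powers of 3 vanishes. Hence $\|\Gamma\|_{1,\circ}\le1$ and $\|\Gamma\|_{\infty,\circ}\le2^J$.

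It follows that the norm of $\Gamma$ for the exponent conjugate to $p/3$ is at most $2^{3J/p}\le8$. By (15),

$$\langle R\,\Gamma\rangle\le16\|R\|_p. \tag{17}$$

Since $\sum_j3^j<n/2$, all frequencies of $\Gamma$ exceed $n/2$ in absolute value. So $\Gamma$ is orthogonal to $U$ and to every $T_{n_0+j}$. Independence of the $\zeta_j$ and integration over $\xi$ give

$$E\,\Gamma=0,\qquad E(\zeta_j\Gamma)=(2\pi)^{-1/2}\cos(n+3^j)\theta. \tag{18}$$

*Step 3: the pairing.* By joint normality, $E(Y\mid\zeta)=Y_0+\sum_j\zeta_jY_j$ with nonrandom $Y_0,\dots,Y_J\in\mathcal P_m$. As $\Gamma$ is a function of $\zeta$, (18) yields $E\langle Y\Gamma\rangle=0$.

Using $|\langle T_{n+3^j}\Gamma\rangle|\le1$, (16) and (18), we find

$$\begin{aligned}E\langle R\,\Gamma\rangle&=\sum_jE\{Z_j\langle T_{n+3^j}\Gamma\rangle\}\\&\ge\sum_jE\{\zeta_j\langle T_{n+3^j}\Gamma\rangle\}-\frac J{20}=\frac J{2\sqrt{2\pi}}-\frac J{20}\ge\frac J8 .\end{aligned}$$

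Comparison with (17) proves (b). □

*Proof of Theorem 2.* (i) If $p<6$ or $m<10$, then $\min(p,\log m)<6$. In this case $X=Z_1T_m$ suffices, because $s_{m,p}(X)\ge a_{m,p}(X)>0$.

Otherwise take $J=\lfloor\min(p,\log_3n-1)\rfloor$ and $X=X^{n,J}$. Then $J\ge1$ and $J\ge c\min(p,\log m)$. Lemma 3 with $U=0$ gives

$$s_{m,p}(X)\ge J/128,\qquad0<a_{m,p}(X)\le a_{m,\infty}(X)\le C\sqrt J,$$

which proves (i).

(ii) Let $J_l=2l$ and $n_l=3^{2l+1}$, and take independent processes $X^{(l)}$ distributed as $X^{n_l,J_l}$. Choose $c_l>0$ decreasing so quickly that

$$\sum_{j>l}c_jE\|X^{(j)}\|_\infty\le c_l\quad(l\ge1),\qquad\sum_lc_lE\|X^{(l)}\|_{C^l[0,1]}<\infty .$$

Then $X=\sum_lc_lX^{(l)}$ is a centered Gaussian process with infinitely differentiable paths.

Fix $l$ and let $m=n_l+1$. The terms with index less than $l$ have degree at most $4n_l/27\le\lfloor n_l/4\rfloor$. They do not affect $\delta_{m,\infty}$, and after division by $c_l$ their sum can serve as $U$ in Lemma 3(b). The terms with index greater than $l$ have total expected norm at most $c_l$. Therefore

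$$a_{m,\infty}(X)\le c_l(C\sqrt{J_l}+1),\qquad s_{m,\infty}(X)\ge c_l(J_l/128-1).$$

Moreover $a_{m,\infty}(X)\ge c_l\,a_{m,\infty}(X^{(l)})>0$, by independence and Jensen's inequality. Since $J_l\ge c\log m$, the assertion holds for all large $l$. □
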